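# Memory versus Waiting Time in Efficient Control of Markov Decision Processes with Linear Temporal Logic Tasks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much memory a controller of a finite Markov decision process (MDP) needs in order to be efficient and to serve a linear temporal logic (LTL) task without long waits. Efficiency is the long-run ratio of reward to positive cost. The *delay* of a policy is the largest conditional expected time to the next accepting visit that persists in the long run. Stationary policies on the product MDP are known to be $\epsilon$-optimal for efficiency. We show that this does not extend to the delay, and that no bounded amount of memory repairs it. Let $\rho_k(n)$ be the worst-case factor by which the delay must grow when a policy on an $n$-state product MDP is replaced by a randomized policy with $k$ memory states that is at least as efficient. We prove that $\rho_1(n)=n-1$, that $\rho_k(n)\ge n^{1/k}/(8k+12)$, and that $\rho_{k+2}(n)\le 300k\,n^{1/k}$. The lower bound is therefore tight up to two memory states and a factor $O(k^2)$. Its instances have one recurrence task, unit costs, and exponentially spread rewards and probabilities. The upper bounds are existence results that hold for all LTL tasks.

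## I. Introduction

A robot on a persistent mission should earn much reward per unit of cost, and it should keep returning to places such as a charging station. In an MDP, the first requirement is expressed by a ratio objective [2] and the second by an LTL formula. The two can conflict, and exactly optimal policies may then need infinite memory [3].

Chen, Yin, Li and Yin [1] proved that stationary policies on the product MDP come within any $\epsilon>0$ of the optimal efficiency while satisfying the task with probability one (w.p.1). Their policy mixes an efficiency-optimal policy with a small amount of an irreducible one. In their Remark 4 they point out that the intervals between accepting visits may become long, and they leave the choice of a better perturbation open. This raises the question of how short the waits can be made by any stationary policy, or by any policy with little memory.

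The *frequency* of accepting visits is a long-run average, and constraints on such averages can be handled by linear programming [4]. However, equal frequencies can hide very different local behavior [5]. To control waiting, one needs a bound that holds after every history. The closest earlier results concern constraints of this type. Zhang, Cheng and Conitzer [6] study participation constraints, and Gan and Mandal [7] study subprocess constraints. Both show by example that stationary policies are suboptimal, and [7] shows that approximating the best stationary policy is NP-hard. Trade-offs between memory and response bounds are known for two-player parity games with costs [8]. We are not aware of earlier bounds on the waiting time that a $k$-memory policy must accept in order to keep its long-run performance in an MDP.

In this work, we bound the worst-case delay factor $\rho_k(n)$ from both sides. For all $n\ge2$ and $k\ge1$,

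$$
\rho_1(n)=n-1,\qquad \rho_k(n)\ \ge\ \frac{n^{1/k}}{8k+12},\qquad \rho_{k+2}(n)\ \le\ 300\,k\,n^{1/k}. \tag{1}
$$

The first identity is the exact limit of stationary policies. In comparison, the uniform perturbation of [1] can lose an unbounded factor on a fixed MDP. The second bound shows that every fixed memory size loses a power of $n$. It remains true when the optimality gap may be multiplied by any prescribed factor. The third bound shows that two more memory states attain this power with no loss of efficiency. We do not determine the exact exponent for an individual $k\ge2$.

The lower bound comes from a road with $k+2$ lanes. The lane that a robot can afford depends on how far it has traveled, and we show that any $k$-memory policy forgets this distance too often on some stretch of the road. For the upper bound, we construct a potential under which a nominal policy earns, at every state, a surplus proportional to the cost of a fast return from that state. The surplus pays for occasional return attempts, which descend through the scales of this cost.

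Several ingredients have precedents. Alternating between a profitable mode and a corrective mode appears in [3], [9]. Our arrangement of the scales is the classical trade-off between load and hop count on a line [10]. The cut argument for stationary policies is in the spirit of [11], and the direction bit in our first example is the standard lifting of a random walk [12].

Section II fixes notation and Section III states the problem. Sections IV and V prove the upper bounds for communicating and general MDPs. Section VI proves the lower bounds, and Section VII concludes.

## II. Preliminary

### A. Product MDPs

As in [1], we work on the product of an MDP with a deterministic Rabin automaton for the task. This is a finite MDP $\mathcal M=(S,s_0,A,P,Acc)$, where $Acc$ is a finite set of pairs $(B_i,G_i)$ of subsets of $S$. A path *satisfies pair $i$* if it visits $B_i$ finitely often and $G_i$ infinitely often. It satisfies the task if it satisfies some pair.

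We write $X_t$ and $Y_t$ for the state and action at time $t$, and $Z_t=(X_0,Y_0,\dots,X_t)$ for the history. For $W\in\mathbb R^S$, let $P_aW(s)=\sum_{s'}P(s'\mid s,a)W(s')$.

An *end component* (EC) is a nonempty set of state-action pairs that is closed under $P$ and induces a strongly connected graph. Maximal ECs (MECs) have disjoint state sets. Under any policy, the pairs used infinitely often form an EC w.p.1 [14].

### B. Policies with Memory

A policy maps histories to distributions on available actions. A *$k$-memory policy* keeps a memory value in $\{1,\dots,k\}$, and a *configuration* is a pair of a state and a memory value. The action is drawn from a distribution that depends on the configuration. The next memory value is drawn from a distribution that depends on the configuration, the action and the next state. The initial memory value may be random.

The configurations form a finite Markov chain. Stationary policies are the case $k=1$. The automaton state is part of $S$ and is not counted as memory.

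### C. Ratio Objectives for Efficiency

Given rewards $\mathtt R(s,a)\in\mathbb R$ and costs $\mathtt C(s,a)>0$, the *efficiency* of a policy $\mu$ is

$$
J^\mu=\liminf_{T\to\infty}E\left[\frac{\sum_{t\le T}\mathtt R(X_t,Y_t)}{\sum_{t\le T}\mathtt C(X_t,Y_t)}\right].
$$

We let $J^\star$ be the supremum of $J^\mu$ over the policies that satisfy the task w.p.1. The efficiency of a recurrent class of configurations is its stationary mean reward divided by its stationary mean cost. On paths that enter the class, the ratio converges to this value w.p.1.

## III. Problem Formulation

Let $\tau^i_t=\inf\{u\ge0: X_{t+u}\in G_i\}$ be the waiting time at time $t$, and let $w^i_t=E[\tau^i_t\mid Z_t]$.

**Definition 1 (Delay).** The *delay* $D(\mu)$ is the least $H$ such that almost every path satisfies some pair $i$ with $\limsup_t w_t^i\le H$. If there is no such $H$, then $D(\mu)=\infty$.

**Problem 1 (Price of Bounded Memory).** For $n\ge2$ and $k\ge1$, determine the infimum $\rho_k(n)$ of all $\rho$ with the following property. For every product MDP with at most $n$ states, all $\mathtt R$ and $\mathtt C$, and every policy $\mu$ of finite delay, some $k$-memory policy $\mu'$ satisfies

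$$
J^{\mu'}\ge J^\mu\qquad\text{and}\qquad D(\mu')\le\rho\,D(\mu).
$$

**Remark 1.** A policy of finite delay satisfies the task w.p.1. Like efficiency, the delay ignores any finite initial phase. For a stationary policy with one recurrent class and one pair $(\emptyset,G)$, it is the largest expected hitting time of $G$ from a recurrent state.

The policy $\mu$ in Problem 1 may have infinite memory. We summarize its long-run behavior by one stationary transition, in which the expected waiting time is an extra coordinate.

**Definition 2 (Regimes).** An *$H$-regime for $G\subseteq S$* is a random tuple $(X,w,Y,X',w')$, with states $X,X'$, an action $Y$ available at $X$, and $w,w'\in[0,H]$, such that:

1. $(X,w)$ and $(X',w')$ have the same law;
2. $\Pr(X'=s'\mid X,w,Y)=P(s'\mid X,Y)$ for all $s'$;
3. $w\ge1+E[w'\mid X,w]$ w.p.1 on $\{X\notin G\}$.

Its *efficiency* is $E\,\mathtt R(X,Y)/E\,\mathtt C(X,Y)$. Its *support* is the set of pairs $(s,a)$ with $\Pr(X=s,Y=a)>0$. It is *connected* if its support is an EC.

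**Proposition 1.** *Let $D(\mu)\le H<\infty$. Call a MEC $\mathcal E$ good if, for some $i$, it contains the support of an $H$-regime for $G_i$ that avoids $B_i$. Let $v(\mathcal E)$ be the supremum of the efficiencies of these regimes. Then $v(\mathcal E)$ is attained by a connected regime. Moreover, the MEC $\mathcal E_\infty$ in which the path ends is good w.p.1, and $J^\mu\le E\,v(\mathcal E_\infty)$.*

*Proof.* By Claim 1 in the Appendix, the supremum is attained. Conditions 1 and 2 make the law of $X$ invariant under the stationary policy $\Pr(Y=a\mid X=s)$. Hence the support is a disjoint union of ECs, and $X$ and $X'$ lie in the same one w.p.1. Conditioning on one of these ECs preserves conditions 1–3. The original efficiency is a weighted mean of the conditional efficiencies, so one of them is at least as large.

By Claim 2, w.p.1 the MEC $\mathcal E_\infty$ is good and the limit superior of the ratio is at most $v(\mathcal E_\infty)$. The ratios are uniformly bounded, so Fatou's lemma gives the last assertion. ∎

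## IV. Case of Communicating MDPs

In this section we fix a connected $H$-regime for $G$ with efficiency $\gamma_0$, and we restrict the MDP to its support. The restricted MDP is communicating and has at most $n$ states. We still write $S$ for its states and $G$ for its accepting states, and we write $\tau_t$ for the waiting time for $G$.

A finite-memory policy *realizes the regime with bound $D$* if it can be started in every state, its expected time to $G$ is at most $D$ from every configuration that it uses, and each of its recurrent classes has efficiency at least $\gamma_0$.

**General Idea:** We first treat stationary policies. We then build a policy with memory in three steps.

- We find a deficit $d(s)$ that measures the cost of a fast return from $s$, and a nominal action that earns a surplus proportional to $d(s)$.
- For each scale of $d$, we find a stationary policy that leaves a given region quickly and cheaply.
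- We chain these policies so that every chain is short and few of them are needed at any one state.

### A. Stationary Policies

**Proposition 2.** *The stationary policy $\sigma(s,a)=\Pr(Y=a\mid X=s)$ realizes the regime with bound $(n-1)H$.*

*Proof.* The chain of $\sigma$ is irreducible, and $(X,Y,X')$ is one step of it in steady state. Hence its efficiency is $\gamma_0$.

For $U\subseteq S\setminus G$, let

$$
\phi(U)=\Pr(X\notin U,X'\in U)=\Pr(X\in U,X'\notin U).
$$

Conditions 3 and 1 give

$$
\Pr(X\in U)\le E[(w-w')\mathbf 1_{X\in U}]=E[w'(\mathbf 1_{X'\in U}-\mathbf 1_{X\in U})]\le H\phi(U). \tag{2}
$$

In particular $G\neq\emptyset$, because $\phi(S)=0$.

Let $h(s)$ be the expected hitting time of $G$ under $\sigma$. Take two consecutive distinct values $\alpha<\beta$ of $h$, and put $U=\{h\ge\beta\}$. Since $h(X)=1+E[h(X')\mid X]$ on $\{X\notin G\}$,

$$
\Pr(X\in U)=E[h(X')(\mathbf 1_{X'\in U}-\mathbf 1_{X\in U})]\ge(\beta-\alpha)\phi(U).
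$$

With (2) and $\phi(U)>0$, this gives $\beta-\alpha\le H$. The function $h$ has minimum $0$ and takes at most $n$ values, so $h\le(n-1)H$. ∎

If $S=G$, then $\sigma$ has bound $0$ and nothing more is needed. For the rest of the section assume $S\ne G$. Then $H\ge1$ by condition 3.

### B. Potential and Deficit Vectors

An *$H$-plan from $s$* is a policy started at $s$ such that $E[\tau_t\mid Z_t]\le H$ after every history of positive probability that has not met $G$. The continuation of an $H$-plan, at any time up to the first visit to $G$, is again an $H$-plan.

The regime provides $H$-plans from every state. Start $(X_t,w_t)$ from the law of $(X,w)$. Draw $(Y_t,X_{t+1},w_{t+1})$ from the conditional law of $(Y,X',w')$ given $(X,w)=(X_t,w_t)$. This process is stationary by condition 1. By condition 2, the law of its states and actions is generated by the policy $\Pr(Y_t=a\mid Z_t)$. By condition 3 and optional stopping, the expected waiting time given the whole past is at most $w_t\le H$. The same bound then holds given $Z_t$. We call this the *reference process*.

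For $\gamma\in\mathbb R$, put $r=\mathtt R-\gamma\mathtt C$ and define

$$
\mathcal TW(s)=\max_a\{r(s,a)+P_aW(s)\},
$$

$$
\mathcal VW(s)=\sup_{H\text{-plans from }s}E\Big[\sum_{t<\tau_0}r(X_t,Y_t)+W(X_{\tau_0})\Big].
$$

We use the following theorem of Gaubert and Gunawardena [15]. Let $F:\mathbb R^S\to\mathbb R^S$ be monotone and commute with the addition of constants. Draw an edge $s\to s'$ if $F(u\mathbf 1_{s'})(s)\to\infty$ as $u\to\infty$. If this graph is strongly connected, then $F(W)=W+\lambda\mathbf 1$ for some $W\in\mathbb R^S$ and $\lambda\in\mathbb R$.

**Proposition 3.** *For every $q>0$ there are $\gamma\ge\gamma_0$ and $W\in\mathbb R^S$ such that $d=W-\mathcal VW$ is nonnegative, vanishes on $G$, and satisfies $\mathcal TW-W=qd$.*

*Proof.* The map $F_\gamma=(\mathcal T+q\mathcal V)/(1+q)$ is monotone and commutes with constants. Its graph contains the graph of the MDP, so the theorem applies. The eigenvalue is $\lambda(\gamma)=\lim_tF_\gamma^t(0)(s)/t$.

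Uniformly in the argument, $F_\gamma$ and $F_{\gamma'}$ differ by at most $(1+H)\|\mathtt C\|_\infty|\gamma-\gamma'|$. Hence $\lambda$ is continuous. For $\gamma=\max\mathtt R/\mathtt C$ we have $F_\gamma(0)\le0$, so $\lambda\le0$. For $\gamma=\min\mathtt R/\mathtt C$ we have $\lambda\ge0$ in the same way. Choose $\gamma$ with $\lambda(\gamma)=0$ and let $W$ be an eigenvector. Then $\mathcal TW-W=qd$. Also $d=0$ on $G$, because $\tau_0=0$ there.

Put $V=\mathcal VW$. Conditioning on the first step gives $V\le\mathcal TV$ outside $G$. Suppose that $d$ has a negative minimum at $s$. Then $s\notin G$, and

$$
\mathcal TW(s)\ge\mathcal TV(s)+d(s)\ge V(s)+d(s)=W(s).
$$

This says $qd(s)\ge0$, a contradiction. Hence $d\ge0$.

It remains to show $\gamma\ge\gamma_0$. In the reference process, put $r_t=r(X_t,Y_t)$ and

$$
\xi_t=\sum_{u=t}^{t+\tau_t-1}r_u+W(X_{t+\tau_t}).
$$

These variables are integrable, and $E\xi_0=E\xi_1$ by stationarity. If $X_0\notin G$, then $\xi_0=r_0+\xi_1$. If $X_0\in G$, we use $E[\xi_1\mid Z_1]\le V(X_1)\le W(X_1)$ to get

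$$
E[r_0+\xi_1\mid X_0]\le\mathcal TW(X_0)=W(X_0)=\xi_0 .
$$

Thus $Er_0\le0$, which means $\gamma_0\le\gamma$. ∎

Define the *loss* of an action by $\ell(s,a)=\mathcal TW(s)-r(s,a)-P_aW(s)\ge0$. Then

$$
r(s,a)+P_aW(s)-W(s)=qd(s)-\ell(s,a). \tag{3}
$$

At each state we fix a *nominal action* with zero loss.

### C. Target-Seeking Policies for One Scale

**Proposition 4.** *Let $K\ge1$, $q=1/(KH)$, $\theta\ge0$ and $U\subseteq\{s\notin G:d(s)\le K\theta\}$. Let $\zeta$ be the exit time from $U$. There is a deterministic stationary policy on $U$ such that, from every $s\in U$,*

$$
E\Big[\sum_{t<\zeta}\ell(X_t,Y_t)+d(X_\zeta)\Big]\le d(s)+2\theta,\qquad E\zeta\le\Big(2+\frac{d(s)}\theta\Big)H, \tag{4}
$$

*where $0/0=0$.*

*Proof.* First let $\theta>0$. Fix $\eta>0$ and take an $H$-plan from $s$ with value at least $V(s)-\eta$. Since $\zeta\le\tau_0$, we have $E\zeta\le H$ and

$$
E\Big[\sum_{t<\zeta}r+V(X_\zeta)\Big]\ge V(s)-\eta .
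$$

By (3) and optional stopping,

$$
E\Big[\sum_{t<\zeta}r+W(X_\zeta)\Big]=W(s)+E\sum_{t<\zeta}(qd-\ell).
$$

Subtract the first relation from the second, and use $qd\le\theta/H$ on $U$. This gives

$$
E\Big[\sum_{t<\zeta}\Big(\ell+\frac\theta H\Big)+d(X_\zeta)\Big]\le d(s)+2\theta+\eta .
$$

The left side is the total cost in a finite MDP with nonnegative costs. One deterministic stationary policy minimizes it from all states [13, Ch. 7]. Since $\eta$ is arbitrary, the cost of this policy from $s$ is at most $d(s)+2\theta$. Both bounds in (4) follow.

If $\theta=0$, then $d=0$ on $U$, so the first case applies to every $\theta'>0$. There are finitely many deterministic stationary policies, so one of them works along a sequence $\theta'\to0$. This policy satisfies (4). ∎

### D. Synthesis with Bounded Memory

Fix an integer $m\ge1$ and put

$$
b=\lceil n^{1/m}\rceil,\quad L=m(b-1),\quad K=12L,\quad q=\frac1{KH},\quad \delta=\frac q{11+q}.
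$$

Take $\gamma$, $W$ and $d$ from Proposition 3. The *scale* of a state $s\notin G$ is $0$ if $d(s)=0$. Otherwise it is the integer power $\theta$ of $K$ with $\theta<4d(s)\le K\theta$. Let $\theta_1<\dots<\theta_N$ be the scales that occur, so that $N\le n-1<b^m$. Let $e(s)$ be the index of the scale of $s$, and put $\theta_0=-1$.

For $1\le j\le N$, obtain $j^-$ by subtracting from $j$ the largest power of $b$ that divides $j$. This lowers the base-$b$ digit sum by one. Hence the chain $j,j^-,j^{--},\dots$ has at most $L$ nonzero terms. Put

$$
U_j=\{s\notin G:\ \theta_{j^-}<d(s)\le K\theta_j\},
$$

and let $\sigma_j$ be the policy of Proposition 4 for $U_j$ and $\theta_j$. Since $K\ge4$, every $s\notin G$ lies in $U_{e(s)}$.

**Algorithm 1 (Controller).** The controller has a mode in $\{0,\dots,N\}$. It plays the nominal action in mode $0$ and plays $\sigma_j$ in mode $j\ge1$. On arriving at a state $s$, it sets the mode by the first rule that applies.

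- **(a)** If $s\in G$, take mode $0$.
- **(b)** If the previous mode was $j\ge1$ and $d(s)\le K\theta_j$, take the first $i$ in $j,j^-,j^{--},\dots$ with $d(s)>\theta_{i^-}$.
- **(c)** Otherwise, take mode $e(s)$ with probability $\delta$ and mode $0$ with probability $1-\delta$.

In rule (b), the index $i$ exists because $\theta_0<0$. If $i\ne j$, then $d(s)\le\theta_i$. In particular, a mode $i\ge1$ is used only in $U_i$.

**Theorem 1.** *Algorithm 1 is an $(m+2)$-memory policy, and it realizes the regime with bound $300\,m\,n^{1/m}H$.*

*Proof.* **Memory.** Fix $s\notin G$, and let $i\ge1$ be the least index with $d(s)\le K\theta_i$. If $s\in U_j$, then $j\ge i$ and $\theta_{j^-}<K\theta_i$. Every scale above $\theta_i$ is at least $K\theta_i$, so $j^-\le i\le j$.

If $j\neq i$, then $j$ is a multiple of $b^t$ in $(i,i+b^t]$ for some $t\in\{0,\dots,m-1\}$. There is only one such multiple for each $t$. So $s$ lies in at most $m+1$ regions. Together with mode $0$, at most $m+2$ modes occur at $s$. We number them separately at each state.

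**Attempts.** An *attempt* starts when rule (c) selects a positive mode. It *succeeds* when $G$ is reached. It *fails* when a step in some mode $j$ leads to a state with $d>K\theta_j$. An attempt consists of at most $L$ segments, one for each mode used.

Consider an attempt that starts at a state $s$ of scale $\theta$. Its first segment starts with $d(s)\le K\theta/4$, and $\theta\le4d(s)$. A later segment in mode $j$ starts with $d\le\theta_j$. The later scales sum to at most $\theta/(K-1)\le\theta/11$. A segment of scale $0$ cannot fail, by (4). For the other segments we apply Markov's inequality to $d(X_\zeta)$. From (4) we obtain

$$
\begin{aligned}
\Pr(\text{failure})&\le \tfrac14+\tfrac2K+\tfrac{3(L-1)}K\le\tfrac12,\\
E[\text{duration}]&\le(2+\tfrac K4)H+3(L-1)H\le6LH,\\
E[\text{total loss}]&\le d(s)+2\theta+\tfrac3{11}\theta\le11\,d(s).
\end{aligned}\tag{5}
$$

**Delay.** From an application of rule (c), the expected number of steps before an attempt starts or $G$ is reached is at most $(1-\delta)/\delta=132LH$. Each attempt succeeds with probability at least $1/2$. Hence $G$ is reached in expected time at most $2(132+6)LH=276LH$.

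From an arbitrary configuration outside $G$, rule (a) or (c) is next applied within expected time $(2+K)H+3(L-1)H\le15LH$. The total is at most $291LH\le300\,m\,n^{1/m}H$.

**Efficiency.** For $j\ge1$, let $c(s,j)$ be the expected loss in the rest of the current attempt. Define

$$
\Phi(s,0)=W(s)+qd(s),\qquad \Phi(s,j)=W(s)-c(s,j).
$$

After rule (a) at a state $s'$, the value of $\Phi$ is $W(s')$. After rule (c), by (5), its expectation is at least

$$
W(s')+(1-\delta)qd(s')-11\delta d(s')=W(s').
$$

Let $\Phi'$ be the value of $\Phi$ at the next configuration, and let $a$ be the action played. In mode $0$, equation (3) gives

$$
r+E\Phi'\ge r+P_aW=W+qd=\Phi .
$$

In mode $j\ge1$, the expected remaining loss carried over by rule (b) is $c-\ell$. Therefore

$$
r+E\Phi'\ge r+P_aW-(c-\ell)=W+qd-c\ge\Phi .
$$

Averaging over the stationary law of any recurrent class gives $Er\ge0$. So the class has efficiency at least $\gamma\ge\gamma_0$. ∎

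## V. Solution to the General Case

It remains to choose the MEC in which to stay. As in [1], we use an auxiliary average-reward problem whose reward in each MEC is the efficiency available there. This choice needs no additional memory.

**Theorem 2.** *For all $n\ge2$ and $m\ge1$, we have $\rho_1(n)\le n-1$ and $\rho_{m+2}(n)\le300\,m\,n^{1/m}$.*

*Proof.* Let $H=D(\mu)<\infty$, and use the notation of Proposition 1. Give reward $v(\mathcal E)$ to the state-action pairs of each good MEC $\mathcal E$, and reward $-\kappa$ to all other pairs. For every $\kappa$, the average reward of $\mu$ is $E\,v(\mathcal E_\infty)\ge J^\mu$.

For each $\kappa$, some deterministic stationary policy is average-optimal from all states [13, Ch. 9]. Hence one such policy $\pi$ is optimal for arbitrarily large $\kappa$. Its gain from $s_0$ is at least $J^\mu$ for all these $\kappa$. So every recurrent class that it reaches from $s_0$ lies in a good MEC. Fix one of these $\kappa$ and let $g$ be the optimal gain vector.

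Call a good MEC *selected* if it contains a recurrent class of $\pi$. The vector $g$ is constant on each MEC, because the states of a MEC can reach one another w.p.1. Thus $g=v(\mathcal E)$ on every selected $\mathcal E$. Under $\pi$, the process $g(X_t)$ is a bounded martingale, and a selected MEC is reached w.p.1. If $\mathcal E_1$ is the first one reached, then

$$
E\,v(\mathcal E_1)=g(s_0)\ge J^\mu .
$$

In each selected MEC, fix a connected regime that attains $v(\mathcal E)$. Define $\mu'$ as follows.

- Outside the selected MECs, follow $\pi$.
- In a selected MEC but outside the states of its regime, choose uniformly among the actions of the MEC.
- On the states of the regime, use the policy of Proposition 2 or of Theorem 1.

The three sets of states are disjoint, so $\mu'$ has $1$ or $m+2$ memory states, respectively. W.p.1 it enters the support of the regime of $\mathcal E_1$ and stays there. From then on it avoids the corresponding $B_i$, and its conditional expected waiting time for $G_i$ obeys the claimed bound. Its ratio converges to at least $v(\mathcal E_1)$, so $J^{\mu'}\ge J^\mu$. ∎

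## VI. Case Studies

We now prove the lower bounds with two families of robot planning problems. In both, the states are $0,\dots,N$, the robot starts at the charging station $0$, and $\mathtt C\equiv1$. The task is $\square\lozenge\,\mathit{charge}$. The product is then isomorphic to the MDP itself, with the single pair $(\emptyset,\{0\})$.

### A. Case Study 1: A Corridor

**Mobility and Rewards:** The robot moves deterministically between neighboring cells. In cell $N$ it may also stay and work, which earns reward $1$. All other rewards are $0$.

**Theorem 3.** *Let $0<\epsilon<1$. In the corridor, $J^\star=1$, and some $\epsilon$-optimal 2-memory policy has delay at most $2N/\epsilon$. Every $\epsilon$-optimal stationary policy has delay at least $2(1-\epsilon)N^2/\epsilon$. Consequently $\rho_1(n)=n-1$ for all $n\ge2$.*

*Proof.* The 2-memory policy remembers its direction. It walks to $N$, works for a geometric number of steps with mean $2N/\epsilon-2N$, and walks back. Its efficiency is $1-\epsilon$, and its delay is at most $2N/\epsilon$. Since $\epsilon$ is arbitrary, $J^\star=1$.

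An $\epsilon$-optimal stationary policy of finite delay has a recurrent class containing both $0$ and $N$. Let $f_p$ be the stationary probability of the move $p\to p-1$. The reverse move has the same probability, so $2\sum_pf_p\le\epsilon$.

The expected passage time from $p$ to $p-1$ is the mean length of a stay in $\{p,\dots,N\}$. This equals $\Pr(X\ge p)/f_p\ge(1-\epsilon)/f_p$. By the Cauchy–Schwarz inequality, the expected time from $N$ to $0$ is at least

$$
(1-\epsilon)\sum_{p=1}^N\frac1{f_p}\ge\frac{2(1-\epsilon)N^2}\epsilon .
$$

Taking $N=n-1$ and $\epsilon\to0$ gives $\rho_1(n)\ge n-1$. Theorem 2 gives the reverse inequality. ∎

**Remark 2.** Suppose that the policy "go to $N$ and work" is perturbed by the uniform policy with degree $\delta$, as in [1]. Then the robot moves left with probability $\delta/2$ in each cell $p\ge1$, and $\epsilon$-optimality forces $\delta\le2\epsilon$. The passage times $t_p$ from $p$ to $p-1$ satisfy $t_N=2/\delta$ and $t_p\ge(2/\delta-1)t_{p+1}$. So the delay is at least $(1/\epsilon-1)^N$ for every admissible $\delta$.

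### B. Case Study 2: A Road with Several Lanes

Fix integers $k\ge1$ and $b\ge2$, and a factor $\Lambda\ge1$. Put

$$
N=b^k,\qquad H=(2k+3)N,\qquad Q=8\Lambda bN^2H .
$$

**Mobility of Robot:** The station has one action. It sends the robot to cell $j\in\{1,\dots,N\}$ with probability $\pi_j=Q^{-j}/z$, where $z=\sum_{j=1}^NQ^{-j}$. In a cell $p\ge1$, the robot chooses a lane $i\in\{0,\dots,k+1\}$. It then moves to $p-1$ with probability $u_i/N$ and otherwise stays, where

$$
u_0=1,\qquad u_i=b^{i-1}\quad(1\le i\le k+1).
$$

**Rewards:** Put $y_0=0$, $y_{i+1}=y_i+2u_i$ for $0\le i\le k$, and $y_{k+2}=\infty$. A step in lane $i$ at cell $p$ incurs the *toll* $Q^{p+y_i}$. The station has no toll. The reward is minus the toll.

**Theorem 4.** *This MDP has a policy $\mu$ with $D(\mu)\le(2k+3)N$ such that every $k$-memory policy $\mu'$ with*

$$
J^\star-J^{\mu'}\le\Lambda\,(J^\star-J^\mu)
$$

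*has $D(\mu')>bN/2$. Consequently $\rho_k(n)\ge n^{1/k}/(8k+12)$ for all $n\ge2$ and $k\ge1$.*

*Proof.* **Step 1: The policy $\mu$.** It remembers the cell $j$ to which it was sent. At cell $p$ it uses the lane $i$ with $y_i\le j-p<y_{i+1}$.

A lane $i\le k$ is used in at most $2u_i$ cells, which takes expected time at most $2N$. The last lane takes at most $N$ steps. Hence $D(\mu)\le H$.

Every step of a trip from $j$ has toll at most $Q^j$. So the average toll of $\mu$ is at most $\sum_j\pi_jQ^jH=NH/z$. Since $J^\star\le0$, the hypothesis on $\mu'$ gives

$$
-J^{\mu'}\le(\Lambda-1)J^\star-\Lambda J^\mu\le\Lambda NH/z. \tag{6}
$$

Suppose for a contradiction that $D=D(\mu')\le bN/2$.

**Step 2: Trips usually start cheaply.** We consider only reachable configurations of $\mu'$. For each of them, let $h$ and $c$ be the expected time and the expected toll until the station is reached. Both are finite, and both are positive away from the station.

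Let $\nu$ be the Cesàro limit of the laws of the configurations, and let $f>0$ be its mass at the station. Let $\alpha_j$ be the law, under $\nu$, of the configuration just after a move $0\to j$. Invariance of $\nu$ gives the cycle formulas

$$
1=f\Big(1+\sum_j\pi_jE_{\alpha_j}h\Big),\qquad -J^{\mu'}=f\sum_j\pi_jE_{\alpha_j}c . \tag{7}
$$

The conditional expected waiting times $w_t$ are bounded, and $(w_t-D)^+\to0$ w.p.1. Hence

$$
E[\tau_t\mathbf 1_{X_{t-1}=0,\,X_t=j}]\le D\Pr(X_{t-1}=0,X_t=j)+o(1).
$$

Averaging over $t$ gives

$$
E_{\alpha_j}h\le D\quad\text{for all }j. \tag{8}
$$

Thus $1/f\le1+D\le bN$. By (6) and (7),

$$
E_{\alpha_j}c\le\Lambda bN^2H\,Q^j=Q^{j+1}/8 .
$$

Define the *offset* of a configuration at cell $p\ge1$ by $o=1+\log_Qc-p$. The configuration has *class $0$* if $o<y_1=2$. It has *class $i\ge1$* if $y_i\le o<y_{i+1}$. By Markov's inequality,

$$
\alpha_j(\text{class }0)\ge7/8\quad\text{for all }j. \tag{9}
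$$

**Step 3: A stretch where one class is often missing.** Say that a cell *has* class $i$ if one of its configurations does. Each cell has at most $k$ configurations, so it lacks one of the classes $0,\dots,k$.

Let $i$ be the least index for which there is an interval $I$ of $b^i$ consecutive cells, each lacking one of the classes $0,\dots,i$. The whole road shows that $i\le k$. By (9), every cell has class $0$, so $i\ge1$.

No $b^{i-1}$ consecutive cells of $I$ all have class $i$. Otherwise each of them would lack one of the classes $0,\dots,i-1$, against the minimality of $i$.

**Step 4: Crossing this stretch is slow.** Start from any class-$0$ configuration at the largest cell $j$ of $I$. Let $c_p$ and $o_p$ refer to the first configuration visited at cell $p$, with $c_0=0$. Let $\Omega_0$ be the event that, for every $p\in I$:

- $c_{p-1}\le Qc_p$;
- every step taken at $p$ has toll at most $Qc_p$.

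On arrival at $p$, the remaining toll is nonnegative and has conditional mean $c_p$. So each of these conditions fails with probability at most $1/Q$. Hence $\Pr(\Omega_0)\ge1-2N/Q\ge7/8$.

On $\Omega_0$, the offset rises by at most $2$ from one cell of $I$ to the next. Also, any lane $i'$ used at $p$ satisfies $y_{i'}\le o_p$.

The offset starts below $y_1\le y_i$. Suppose that it reaches $y_{i+1}=y_i+2b^{i-1}$ within $I$. Take the first cell where this happens, and the last earlier cell with offset below $y_i$. Between them the offset rises by more than $2b^{i-1}$. So at least $b^{i-1}$ cells lie strictly between them, and all of these have class $i$. This contradicts Step 3. Therefore, on $\Omega_0$, only the lanes $0,\dots,i$ are used in $I$.

Let $\zeta$ be the first time at which the robot has left $I$ or selects a lane above $i$. Each step before $\zeta$ advances with probability at most $b^{i-1}/N$. On $\Omega_0$, there are $b^i$ advances before $\zeta$. Hence

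$$
\tfrac78\,b^i\le\frac{b^{i-1}}N\,E\zeta .
$$

So the starting configuration has $h\ge E\zeta\ge\frac78bN$. By (8) and (9),

$$
D\ge(7/8)^2\,bN>bN/2,
$$

which is the desired contradiction.

**Step 5: The bound on $\rho_k$.** Take $\Lambda=1$ and $b=\lfloor(n-1)^{1/k}\rfloor$. If $b\ge2$, we have shown $\rho_k(n)\ge b/(4k+6)$. If $b=1$, the same bound holds, since an uncontrolled two-state cycle gives $\rho_k(n)\ge1$. Finally, $n^{1/k}\le b+1\le2b$. ∎

### C. Discussions

Theorems 2–4 prove (1). They also show how much memory is needed for a prescribed delay factor.

**Corollary 1.** *Let $k^\star(n,\rho)$ be the least $k$ with $\rho_k(n)\le\rho$.*

1. *For fixed $\alpha\in(0,1)$ and all large $n$, we have $\lceil1/\alpha\rceil\le k^\star(n,n^\alpha)\le\lfloor1/\alpha\rfloor+3$.*
2. *As $n\to\infty$, uniformly for $(\log n)^2\le\rho\le n$, we have $k^\star(n,\rho)=\Theta(\log n/\log\rho)$.*

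*Proof.* Part 1 follows by comparing exponents in (1).

For the upper bound in part 2, take $m=\lceil3\log n/\log\rho\rceil$. Then $n^{1/m}\le\rho^{1/3}$, and $300m\le\rho^{2/3}$ for large $n$. So $m+2$ memory states suffice.

For the lower bound, suppose that $\rho_k(n)\le\rho$. We may assume $k\le\log n$. Then $n^{1/k}\le(8k+12)\rho\le\rho^2$ for large $n$, so $k\ge\log n/(2\log\rho)$. ∎

The two case studies show different obstacles. In the corridor, a stationary policy forgets its direction, and one bit removes the difficulty. On the road, the robot always moves toward the station, but it forgets which toll it can afford. No fixed number of bits removes this second obstacle.

The results have three limitations.

- For fixed $k\ge2$, the exponent of $\rho_k(n)$ is not determined. For $k=2$ and $k=3$, our upper bound is only linear in $n$.
- Theorem 1 proves that the controller exists. We make no claim about the time needed to compute it.
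- The tolls and probabilities in Theorem 4 have exponential range, although for integer $\Lambda$ each takes only $O(N\log Q)$ bits. Theorem 3 uses only deterministic moves and rewards in $\{0,1\}$.

## VII. Conclusion

We measured how far the sufficiency of stationary policies for efficiency under LTL tasks extends to the waiting time for accepting states. At equal efficiency, stationary policies lose exactly a factor $n-1$ in the worst case. For fixed $k$, policies with $k$ memory states can be forced to lose a factor $\Omega(n^{1/k})$, and $k+2$ memory states always achieve $O(n^{1/k})$. Closing the gap of two memory states remains open.

## Appendix: Auxiliary Results and Proofs

Conditions 2 and 3 of Definition 2 are equivalent to

$$
E\big[f(X,w,Y)\big(\mathbf 1_{X'=s'}-P(s'\mid X,Y)\big)\big]=0,\qquad E\big[g(X,w)(w-1-w')\big]\ge0, \tag{10}
$$

for all $s'$, all continuous $f$, and all continuous $g\ge0$ that vanish when $X\in G$.

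**Claim 1.** *If some $H$-regime for $G$ is supported in a given set of state-action pairs, then one of these regimes has maximal efficiency.*

*Proof.* The tuples take values in a compact space. Condition 1, the conditions (10) and the support restriction are preserved under weak limits. So the laws of these regimes form a compact set. Efficiency is continuous on this set, because costs are bounded away from zero. ∎

**Claim 2.** *Let $D(\mu)\le H<\infty$. For almost every path there are a pair $i$ and an $H$-regime for $G_i$ with the following properties. Its support avoids $B_i$ and contains only pairs used infinitely often on the path. Its efficiency is the limit superior of the reward-to-cost ratio of the path.*

*Proof.* For each $i$, put $v_t=\min\{w^i_t,H+1\}$. If $X_t\notin G_i$, then $w^i_t=1+E[w^i_{t+1}\mid Z_t]$. Therefore

$$
v_t\ge1+E[v_{t+1}\mid Z_t]\quad\text{whenever }X_t\notin G_i\text{ and }w^i_t\le H+1. \tag{11}
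$$

For continuous $f$ and $g$, the sequences

$$
f(X_t,v_t,Y_t)\big(\mathbf 1_{X_{t+1}=s'}-P(s'\mid X_t,Y_t)\big),\qquad g(X_t,v_t)\big(v_{t+1}-E[v_{t+1}\mid Z_t]\big)
$$

are bounded martingale differences. Their time averages tend to zero w.p.1. By taking countable dense sets of test functions, this holds w.p.1 for all $i$, $s'$, $f$ and $g$ simultaneously.

Fix such a path, and a pair $i$ that it satisfies with $\limsup_tw^i_t\le H$. Choose a subsequence of horizons along which the ratio tends to its limit superior and the empirical laws of $(X_t,v_t,Y_t,X_{t+1},v_{t+1})$ converge weakly.

The limit is concentrated on $w,w'\le H$. It satisfies condition 1, because the two empirical marginals differ only in their first and last terms. It satisfies (10), because the martingale averages vanish and $w_t^i\le H+1$ for all large $t$, so that (11) applies. Hence it is an $H$-regime for $G_i$.

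Pairs used finitely often receive no mass, and in particular the support avoids $B_i$. The efficiency is the required value by the choice of subsequence. ∎
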